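\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Acc}{\mathrm{Profit}_{\mathrm{accept}}}
\newcommand{\Dec}{\mathrm{Profit}_{\mathrm{decline}}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Deadline Scheduling with Commitment:\\ A Short Proof of the Optimal Deterministic Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online preemptive scheduling on one processor, where each job must be admitted or declined at its release. A job finished on time earns its length, and an admitted job that misses its deadline costs its unfinished work. The theorem of Chen, Tong and He states that their algorithm DSC has competitive ratio $3-2\sqrt2$ and that no deterministic online algorithm does better. We give a short, self-contained proof of both parts. The first rests on one linear invariant, and the second on the inequality of arithmetic and geometric means. The original description of DSC leaves open how penalties are attributed to jobs. We attribute them in proportion to job length, show that a rule based on which job caused a failure also works, and show by example that the rule cannot be arbitrary.
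\end{abstract}

\section{Introduction}

A scheduler with a commitment requirement answers each request on the spot. If a more valuable request arrives later, the scheduler may break an earlier promise, but it must then compensate the customer for the work left undone. Chen, Tong and He \cite{CTH} introduced this model for the charging of electric vehicles and identified $3-2\sqrt2$ as its optimal deterministic competitive ratio.

In this paper we derive their result from a few running totals. The admission threshold of their algorithm makes the profit grow by at least $\sqrt2$ times the length of the jobs sacrificed. The same threshold keeps the deadline of a declined job from lying far beyond the end of the schedule. These two observations give the guarantee.

\subsection{Related Work}

When there is no commitment and values equal lengths, the optimal deterministic ratio is $1/4$ \cite{Baruah,KS}. Borodin, He and Mottu \cite{BHM} give recent results for related models with revoking and restarting. Thibault and Laforest \cite{TL} and Fung \cite{Fung} studied commitment with a penalty proportional to the whole value of a failed job.

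The closest work is \cite{CTH}, which contains the only earlier proof of the theorem that we know. Its analysis of DSC (Deadline Scheduling with Commitment) divides the jobs into five classes and bounds the optimum through the granted-value device of Koren and Shasha \cite{KS}. It uses six lemmas, of which the first two are stated without proof in the arXiv version. Its converse appeals to the complex characteristic roots of a linear recurrence. We take from \cite{CTH} the algorithm and its threshold, the division into busy intervals, the form of the final bound on the optimum, and the adversary's sequence of tight jobs. None of its lemmas is assumed.

The same constant occurs in the buyback problem \cite{BHK,CFMP}, where cancelling an accepted bid costs $f$ times its value. The optimal deterministic ratio there is $(1+2f+2\sqrt{f(1+f)})^{-1}$, and the converse below is essentially the case $f=1$. Paying for cancellations out of the gain enforced by a threshold is a familiar idea from that problem. Following the ratios of consecutive terms of a recurrence is likewise a standard device in adversary arguments.

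\subsection{Summary of Results}

We prove that DSC, with the conventions of Section~\ref{sec:algo}, is $(3-2\sqrt2)$-competitive on all finite instances, and that no deterministic algorithm is better. The simplification comes from the invariant $P+2F\le\sqrt2\,T$. Here $T$ is the profit, $F$ is the total length of the sacrificed jobs, and $P$ is the total length of all jobs admitted without conflict, \emph{including those sacrificed later}. Because the invariant pays for all of the latter, we need neither locate the deadlines of failed jobs nor modify the offline problem.

The proof consists of Sections~\ref{sec:inv}--\ref{sec:proof} and Section~\ref{sec:converse}. Section~\ref{sec:readings} treats other readings of DSC and is not needed for the theorem.

\section{Problem Formulation}\label{sec:model}

An instance $I$ is a finite set of jobs. A job $(r,p,d)$ has release time $r$, length $p>0$ and deadline $d\ge r+p$. It is \emph{tight} if $d=r+p$. A single processor may work on the job during $[r,d]$, with free preemption and resumption. For a set $K$ of jobs we write $p(K)=\sum_{j\in K}p_j$, and similarly for other quantities indexed by jobs.

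An online scheduler learns of a job at its release and must admit or decline it then. A declined job contributes nothing to the profit. An admitted job contributes $p$ if it is completed by its deadline, and minus its unfinished work otherwise. Let $\ALG(I)$ be the profit of the online scheduler and $\OPT(I)$ the largest profit attainable when $I$ is known in advance.

\begin{definition}
An online scheduler is \emph{$\alpha$-competitive} if $\ALG(I)\ge\alpha\,\OPT(I)$ for every instance $I$.
\end{definition}

As in the adversary argument of \cite{CTH}, online schedulers are deterministic. Throughout, $\beta=1+\sqrt2$.

\section{Achieving the Optimal Ratio}

\begin{theorem}[Chen, Tong and He]\label{thm:main}
In the model of Section~\ref{sec:model}:
\begin{enumerate}
\item DSC, as specified in Section~\ref{sec:algo}, is $(3-2\sqrt2)$-competitive.
\item No deterministic online scheduler is $\alpha$-competitive for any $\alpha>3-2\sqrt2$.
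\end{enumerate}
\end{theorem}

\subsection{The DSC Algorithm}\label{sec:algo}

DSC works in \emph{busy intervals}. We measure time from the start of the current one and count only the jobs released in it. The algorithm follows a \emph{tentative schedule}, which allots all of an interval $[0,E]$ to admitted jobs. This schedule includes both executed and planned work. The first job, and any job released at or after time $E$, opens a new busy interval with an empty schedule.

The \emph{shortage} of an admitted job is its length minus the time allotted to it. The job is \emph{intact} if its shortage is zero, and \emph{broken} otherwise. In particular, completed jobs are intact. Let $L$ and $F$ be the total lengths of the intact and the broken jobs, and let $S$ be the total shortage. The profit of the tentative schedule is $T=L-S$. Clearly $S\le F$, and since the schedule has no gaps,
\begin{equation}\label{eq:E}
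E=L+F-S=T+F.
\end{equation}

A new job $(r,p,d)$ with $E+p\le d$ is appended to the schedule and is called \emph{peace-scheduled}. For any other job, DSC forms a \emph{trial schedule}. It keeps the schedule before $d-p$ and gives $[d-p,d]$ to the new job. It moves the old work that lay after $d-p$ so that it starts at $\max\{d,E\}$, discards any moved work that falls after its deadline, and shifts the rest earlier to close all gaps. A job admitted in this way is called \emph{contention-scheduled}.

Let $\pi$ be the amount of work that the trial discards, and let $K$ be the set of intact jobs that it breaks. Each intact job $j$ bears a share $a_j$ of the penalty $S$. DSC compares the values at stake, net of their penalties:
\begin{equation}\label{eq:profits}
\begin{aligned}
\Dec&=p(K)-a(K),\\
\Acc&=p-\pi-a(K).
\end{aligned}
\end{equation}

\noindent\rule{\columnwidth}{0.2pt}
\textbf{DSC}, on the release of $(r,p,d)$
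\begin{algorithmic}[1]
\IF{$E+p\le d$}
\STATE admit the job and append it
\ELSIF{$\Acc>(1+\beta)\,\Dec$}
\STATE admit the job and adopt the trial schedule
\ELSE
\STATE decline the job
\ENDIF
\end{algorithmic}
\noindent\rule{\columnwidth}{0.2pt}

In \cite{CTH} the two profits are described in words, with no formula for the attributed penalties. We fix two conventions. First, as written in \eqref{eq:profits}, the penalty borne by $K$ is still owed when $K$ is sacrificed. This makes the difference of the two profits equal to the change in $T$ that the trial would cause, namely $\Delta=p-\pi-p(K)$. The test in line 3 thus reads
\begin{equation}\label{eq:test}
\Delta>\beta\,\bigl(p(K)-a(K)\bigr).
\end{equation}
Second, the shares are proportional to length: $a_j=p_jS/L$.

\subsection{An Invariant of DSC}\label{sec:inv}

Let $P$ be the total length of the peace-scheduled jobs, whether intact or broken.

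\begin{lemma}\label{lem:inv}
Within a busy interval, $T$ and $E$ never decrease, and at all times
\begin{equation}\label{eq:inv}
P+2F\le\sqrt2\,T.
\end{equation}
\end{lemma}

\begin{proof}
All totals start at zero, and we use induction on the admissions. Appending a job adds $p$ to both $P$ and $T$ and leaves $F$ unchanged, which preserves \eqref{eq:inv}.

Before a job is contention-scheduled, \eqref{eq:inv} gives $\sqrt2\,S\le\sqrt2\,F\le T=L-S$. Hence $\beta S\le L$, that is,
\begin{equation}\label{eq:cap}
a_j\le p_j/\beta\quad\text{for every intact job }j.
\end{equation}
The admission leaves $P$ unchanged and adds $p(K)$ to $F$. By \eqref{eq:test} and \eqref{eq:cap}, it adds
\[
\Delta>(\beta-1)\,p(K)=\sqrt2\,p(K)
\]
to $T$, so \eqref{eq:inv} is preserved again. Neither step decreases $T$ or $F$, and so neither decreases $E=T+F$.
\end{proof}

\subsection{Bounding the Offline Value}

\begin{lemma}\label{lem:opt}
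From the jobs released in one busy interval, any schedule earns at most $P+2E+\beta T$, where the totals are taken at the end of that interval.
\end{lemma}

\begin{proof}
The peace-scheduled jobs are worth $P$ in all. It suffices to show that every other job has deadline at most $2E+\beta T$, since all work on these jobs must then fit in $[0,2E+\beta T]$. By Lemma~\ref{lem:inv} we may use the values of $E$ and $T$ just after the decision on the job.

A contention-scheduled job is placed to end at $d$, so $d\le E$. For a declined job, the trial schedule reaches time $d$, and \eqref{eq:E} applied to that schedule gives
\[
d\le(T+\Delta)+(F+p(K))=E+p(K)+\Delta.
\]
The jobs of $K$ are fully scheduled in $[0,E]$, so $p(K)\le E$. Since the test \eqref{eq:test} failed and each $p_j-a_j$ is nonnegative,
\[
\Delta\le\beta\sum_{j\text{ intact}}(p_j-a_j)=\beta(L-S)=\beta T.\qedhere
\]
\end{proof}

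\subsection{Proving Part 1 of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
In each busy interval DSC earns the final value of $T$. By Lemma~\ref{lem:opt}, \eqref{eq:E} and \eqref{eq:inv}, the optimum earns from the jobs of that interval at most
\begin{align*}
P+2E+\beta T&=(P+2F)+(2+\beta)\,T\\
&\le(3+2\sqrt2)\,T.
\end{align*}
Every job belongs to exactly one busy interval. Summing over the intervals and using $(3+2\sqrt2)^{-1}=3-2\sqrt2$ completes the proof.
\end{proof}

\subsection{Other Readings of DSC}\label{sec:readings}

The proof does not depend on how displaced work is rearranged. It applies to any feasible trial schedule that has no gaps, gives $[d-p,d]$ to the new job, and gives no old job more time than before. This includes the variant, also suggested by the wording of \cite{CTH}, that deletes all the moved work of a job that would be late.

Of the shares $a_j$, the proof uses only that they sum to $S$ and satisfy \eqref{eq:cap}. We check this for a second natural rule, \emph{causal attribution}. Under this rule the whole shortage of a broken job is borne by the job that broke it, and it is passed on when that job is broken in turn. Formally, let $D_n=\emptyset$ if job $n$ is peace-scheduled, and $D_n=K\cup\bigcup_{j\in K}D_j$ if its admission breaks the set $K$. For an intact job $j$, let $a_j$ be the current total shortage of $D_j$. These sets partition the broken jobs, so the shares sum to $S$. Similar sets of evicted items appear in the analysis of streaming matching \cite{McG}.

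\begin{proposition}
With the profits \eqref{eq:profits} and the trial schedule of Section~\ref{sec:algo} or its deletion variant, causal attribution satisfies \eqref{eq:cap}. DSC is therefore $(3-2\sqrt2)$-competitive under this rule as well.
\end{proposition}

\begin{proof}
For an intact job $j$, let $z_j$ be the time allotted to the peace-scheduled jobs in $\{j\}\cup D_j$, and put $u_j=p_j-a_j-z_j$. We show by induction on the admissions that
\[
u_j\ge\sqrt2\,p(D_j).
\]
This implies \eqref{eq:cap}, because $z_j\ge0$ and $p(D_j)\ge a_j$. For a peace-scheduled $j$ both sides are zero, and appending a job does not affect the others.

Suppose that job $n$ is contention-scheduled. As \eqref{eq:cap} has held so far, $E$ has never decreased. Earlier contention-scheduled jobs therefore have deadlines at most $E$, and any of their work that is moved is discarded. Consequently, contention-scheduled jobs always occupy the schedule in order of admission, and one of them can lose work only if no later one stays intact. So if an old job $j$ stays intact, only peace-scheduled members of $D_j$ lose work. Such losses raise $a_j$ and lower $z_j$ equally, and $u_j$ is unchanged.

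For the new job, $a_n\le\pi+a(K)$ and $z_n\le z(K)$, with the right sides taken before the admission. The admission test, \eqref{eq:cap} and the induction hypothesis now give
\begin{align*}
u_n&\ge\Acc-z(K)\ge\sum_{j\in K}\bigl(\beta(p_j-a_j)+u_j\bigr)\\
&\ge\sqrt2\sum_{j\in K}\bigl(p_j+p(D_j)\bigr)=\sqrt2\,p(D_n).\qedhere
\end{align*}
\end{proof}

Some restriction on the attribution is necessary. Use the trial schedule of Section~\ref{sec:algo}, but charge each discarded \emph{unit of work} to the job whose admission discarded it, passing charges on as before. Present the jobs $(0,2,9)$ and $(0,8,8)$. Both are admitted, and one unit of the first remains in $[8,9]$. Then present $(0,p_k,8+p_k)$ for $k=1,\dots,m$, where
\[
p_k=1+\sum_{i<k}p_i+4^{k-m}.
\]
The $k$th of these has $\Acc=4^{k-m}$, while $\Dec$ is $0$ for $k=1$ and $4^{k-1-m}$ afterwards. Since $4>1+\beta$, all are admitted. The final profit is $8$, whereas $\OPT\ge p_m\ge2^{m-1}$. Under this rule DSC has no positive competitive ratio.

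\section{Upper Bound on the Competitive Ratio}\label{sec:converse}

We now prove part 2 of Theorem~\ref{thm:main}. Suppose that a deterministic scheduler is $\alpha$-competitive with $3-2\sqrt2<\alpha\le1$. Choose $c$ with $1/\alpha<c<3+2\sqrt2$, so that
\begin{equation}\label{eq:strict}
c\,\ALG(I)>\OPT(I)\quad\text{for every nonempty }I.
\end{equation}
Define
\[
x_1=2,\qquad y_n=\sum_{i=1}^n x_i-1,\qquad x_{n+1}=c\,(2x_n-y_n).
\]
Let job $n$ be tight, with release time $1-1/n$ and length $x_n$, and let $I_n$ consist of the first $n$ jobs. We claim that, for every $n$, we have $x_1<\dots<x_n$ and the scheduler admits all of $I_n$. For $n=1$ this follows from \eqref{eq:strict}.

Assume the claim for $n$, and consider any run that admits exactly the jobs of $I_n$. Each of them needs all of $[1,2]$, so at most one is completed. Their deadlines are below $x_n+1$, so at least $\sum_{i\le n}x_i-(x_n+1)=y_n-x_n$ work is left unfinished. The profit is therefore at most
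\begin{equation}\label{eq:bound}
2x_n-y_n=x_{n+1}/c.
\end{equation}
Applied to $I_n$, \eqref{eq:strict} and \eqref{eq:bound} give $x_{n+1}>\OPT(I_n)\ge x_n$. On $I_{n+1}$ the scheduler again admits the first $n$ jobs. If it declined the last, \eqref{eq:bound} would give $c\,\ALG(I_{n+1})\le x_{n+1}\le\OPT(I_{n+1})$, contrary to \eqref{eq:strict}. This proves the claim.

In particular, every $y_n$ is positive. For $n\ge2$, substituting $x_n=y_n-y_{n-1}$ in the recurrence gives
\[
y_{n+1}=(1+c)\,y_n-2c\,y_{n-1}.
\]
By the inequality of arithmetic and geometric means, the positive ratios $q_n=y_n/y_{n-1}$ satisfy
\begin{align*}
q_n-q_{n+1}&=q_n+\frac{2c}{q_n}-1-c\\
&\ge2\sqrt{2c}-1-c=1-(\sqrt c-\sqrt2)^2.
\end{align*}
The last quantity is a positive constant, because $1<\sqrt c<1+\sqrt2$. A positive sequence cannot fall by a fixed positive amount at every step. This contradiction completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

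\section{Conclusion}

We have given a short proof that $3-2\sqrt2$ is the optimal deterministic competitive ratio for single-processor deadline scheduling with commitment, when values equal lengths and penalties equal unfinished work. With proportional attribution of penalties, the guarantee for DSC follows from one invariant and one bound on deadlines. The same argument covers causal attribution once the bound \eqref{eq:cap} on the shares is verified.

\end{document}
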